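# Repairing the Last Layer of a ReLU Network Takes Θ(p²k) Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterexample-guided repair alternates between a verifier, which finds a violation of a specification, and an optimiser, which removes the violations found so far. We determine how many counterexamples the best verifier needs when it does not know the loss. For repairing $p$ last-layer parameters of a ReLU network with $k\ge p$ neurons under a strictly convex loss, the answer is $\Theta(p^2k)$. The upper bound yields the exactly optimal repair and involves no margin or condition number. The lower bound applies to every randomised verifier, whatever its computational power. For linear models on a box in $\mathbb{R}^n$, we give a deterministic polynomial-time verifier that needs $O(n^2\log n)$ counterexamples, which is optimal up to the logarithm. Both verifiers remember earlier repair steps. In contrast, repair with most-violating counterexamples can take exponentially many steps already for linear least squares. When the optimiser may be slightly inexact, so can repair with any verifier that keeps at most $n/8$ bits.

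## 1 Introduction

A neural network that controls a safety-critical system should provably meet its specification. When verification fails, a common remedy is *counterexample-guided repair*: add the violating input as a constraint, retrain, and verify again (Goldberger et al., 2020; Bauer-Marquart et al., 2022). Each repair step requires both training and verification, so the number of steps is a basic measure of cost.

Boetius et al. (2023) analyse this loop as a robust optimisation algorithm. They prove that it terminates for linear models and single neurons when the verifier returns *most-violating* counterexamples, and that arbitrary counterexamples can prevent termination. Their argument counts the vertices of the input set, of which a box has $2^n$. They propose studying further classes of verifiers.

In this paper, we consider all verifiers at once and ask how few counterexamples suffice. We leave the loop unchanged. In particular, the verifier sees the networks it is asked to verify, but not the loss or the training data. We answer the question up to a constant factor for last-layer repair of ReLU networks of any depth. This problem is convex. Repairing all layers jointly is not convex, and we do not determine its complexity.

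Our contributions are as follows.

1. We show that a randomised verifier makes last-layer repair terminate at the optimum after $O(p^2k)$ counterexamples in expectation.
2. We prove a matching lower bound for all verifiers, already for networks with one input.
3. For linear models on boxes, we design a polynomial-time verifier that needs $O(n^2\log n)$ counterexamples, and we show that $\Omega(n^2)$ are necessary.
4. We prove exponential lower bounds for most-violating counterexamples and for verifiers with little memory.

## 2 Related Work

Our results connect repair with cutting-plane methods and with randomised algorithms for convex programs.

**Neural Network Repair.** Goldberger et al. (2020) compute minimal modifications of the last layer. Sotoudeh and Thakur (2021) repair one layer of a decoupled network by imposing constraints at all vertices of its linear regions. We use the same vertices but impose only polynomially many of them. Wurm (2026) studies repair as a decision problem.

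**Cutting-Plane Methods.** Counterexample-guided repair is a cutting-set method (Kelley, 1960; Mutapcic and Boyd, 2009). Polynomial bounds for such methods usually come from changing the iterates; see Dadush et al. (2020) for an overview. Chandrasekaran et al. (2016) obtain a polynomial bound for matchings by managing cuts with the help of dual solutions. Our verifiers control only the cuts and see neither the objective nor dual values.

The classical exponential example for Kelley's method exploits ties between minimisers (Nesterov, 2004, Section 3.3.2). Exponential examples are also known for Wolfe's method (De Loera et al., 2018; Disser and Mosis, 2026) and for the lasso path (Mairal and Yu, 2012).

**Reweighting and Teaching.** Consider a convex program with $V$ constraints in $p$ variables. Used as a verifier, the reweighting algorithm of Clarkson (1995) gives a bound of $O(p^3\log V)$ counterexamples. Dasgupta et al. (2019), building on online set cover (Alon et al., 2009), combine weight doubling with fixed random thresholds to teach a black-box learner. Their analysis gives $O(p^2\log^2V)$ here. For last-layer repair, these bounds become $O(p^3k)$ and $O(p^2k^2)$.

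Our first verifier adopts the doubling and the thresholds from these works. The new ingredient is its analysis, which applies the leave-one-out argument behind the sampling lemma (Gärtner and Welzl, 2001) to an entire adaptive run.

## 3 Preliminaries and Problem Statement

This section introduces the repair problem, the repair loop, and the class of verifiers we study.

### 3.1 Convex Repair

Let $\mathrm{net}_\theta$ be a model with repairable parameters $\theta\in\mathbb{R}^p$. A property consists of an input set $\mathcal X\subset\mathbb{R}^n$ and a satisfaction function $f_{\mathrm{Sat}}$. We work with the *violation*
$$h_\theta(x)=-f_{\mathrm{Sat}}(\mathrm{net}_\theta(x)).$$
A *counterexample* for $\theta$ is an $x\in\mathcal X$ with $h_\theta(x)>0$. Given a loss $J:\mathbb{R}^p\to\mathbb{R}$ and $S\subseteq\mathcal X$, the counterexample-removal problem is
$$CR(S):\quad \text{minimise } J(\theta)\quad\text{subject to}\quad h_\theta(x)\le0\quad\forall x\in S.$$
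The repair problem is $CR(\mathcal X)$.

**Definition 3.1 (Convex Repair Problem).** A repair problem is *convex* if it is feasible, $J$ is strictly convex with bounded sublevel sets, and $h_\theta(x)$ is convex in $\theta$. We write $\theta(S)$ for the unique minimiser of $CR(S)$, and $\theta^\dagger=\theta(\mathcal X)$.

**Definition 3.2 (Test Set).** A finite set $W\subseteq\mathcal X$ of rational points is a *test set* if every $\theta$ that has a counterexample has one in $W$.

In *last-layer repair*, $\mathrm{net}_\theta$ is a ReLU network with fixed rational hidden layers, and $\theta$ consists of the weights and biases of the final affine layer. The set $\mathcal X$ is a rational box and $f_{\mathrm{Sat}}$ is concave, as it is for $L_\infty$ robustness. Then $h_\theta(x)$ is convex in $\theta$. We count both inputs and ReLUs as *neurons*.

### 3.2 Counterexample-Guided Repair

**Algorithm 1 (Counterexample-Guided Repair).** Start with $S=\emptyset$ and repeat:

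1. Compute $\theta(S)$ and pass it to the verifier.
2. If there is no counterexample, stop. Otherwise, add the returned counterexample to $S$.

Since $CR(S)$ relaxes the repair problem, Algorithm 1 can only stop at $\theta^\dagger$. A run with $N$ counterexamples has $N+1$ repair steps.

**Definition 3.3 (Verifier).** A *verifier* receives $\theta$ and returns a rational counterexample whenever a counterexample exists. It knows the model and the property, but not $J$. It may use randomness and keep a state between calls.

We place no limit on a verifier's computation, and it sees $\theta$ exactly. Our problem is to find the verifier that minimises the number of counterexamples for the worst-case $J$.

## 4 Counterexample Bounds for Algorithm 1

We first settle last-layer repair and then turn to linear models. Table 1 collects the results. The complete proofs are in Appendix A.

**Table 1: Worst-Case Number of Counterexamples**

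| Model | Verifier | Counterexamples | Result |
|---|---|---|---|
| ReLU network, last layer | Algorithm 2 | $O(p^2k)$ | Corollary 4.2 |
| ReLU network, last layer | Any | $\Omega(p^2k)$ | Theorem 4.3 |
| Linear | Algorithm 3 | $O(n^2\log n)$ | Theorem 4.4 |
| Linear | Any | $\Omega(n^2)$ | Proposition 4.5 |
| Linear | Most-violating | $2^{\Omega(n)}$ | Proposition 4.6 |
| Linear, inexact removal | Any with at most $n/8$ bits | $2^{\Omega(n)}$ | Theorem 4.7 |

### 4.1 A Verifier for Convex Repair

Let $W$ be a test set of size $V$. The following verifier prefers inputs that have been counterexamples repeatedly.

**Algorithm 2 (Reweighting Verifier).** For each $x\in W$, independently draw $U_x$ uniformly from $\{1,\dots,V\}$ and set a counter $c(x)=0$. Keep both across calls. The *pool* is $P=\{x\in W: U_x\le2^{c(x)}\}$. Given a $\theta$ that has a counterexample:

1. While $P$ contains no counterexample, increment $c(x)$ for all counterexamples $x\in W$.
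2. Return a counterexample from $P$.

**Theorem 4.1 (Upper Bound).** *For a convex repair problem with a test set of size $V$, Algorithm 1 with the reweighting verifier always terminates at $\theta^\dagger$. The expected number of counterexamples is at most*
$$2p^2\lceil\log_2V\rceil+2p+1.$$

*Proof Idea.* There are at most $p\lceil\log_2V\rceil$ doubling rounds, and each pool has at most $p$ points whose deletion changes its minimiser. Apart from the initial pool, a point is at most twice as likely to enter the pool as to become one of these points. See Appendix A.1.

**Corollary 4.2 (Last-Layer Repair).** *A convex last-layer repair problem with $k$ neurons has a test set of size at most $3^k$. Hence, $4p^2k+2p+1$ counterexamples suffice in expectation.*

These results bound the number of repair steps. They do not bound the time the verifier spends searching $W$.

### 4.2 A Lower Bound for All Verifiers

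The optimal repair is determined by at most $p$ points of $W$, which can be named with $O(pk)$ bits. One might therefore expect $O(pk)$ counterexamples to suffice. They do not.

**Theorem 4.3 (Lower Bound).** *There is a constant $c_0>0$ such that, for all $k\ge p\ge448$, there are a ReLU network with one input, one output, at most $k$ neurons and at most $p$ last-layer parameters, and an interval $\mathcal X$, for which the following holds. For every verifier, there is a strongly convex $J$ such that last-layer repair of the property $\mathrm{net}_\theta\le0$ on $\mathcal X$ takes more than $c_0p^2k$ counterexamples with probability at least $1/3$.*

*Proof Idea.* We split $\mathcal X$ into $\Theta(p)$ blocks, each hosting a binary search of length $\Theta(k)$. One search leads to a constraint that matters for the optimum. The others are indistinguishable decoys. Finding the relevant constraint uses up one block and restarts all other searches. A single convex loss can enforce $\Theta(p)$ such stages. See Appendix A.3.

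### 4.3 An Efficient Verifier for Linear Models

Now let $h_\theta(x)$ be affine in $x$. After rescaling the box, $\mathcal X=[0,1]^n$. In this setting, we can also allow inexact removal. We call a removal procedure *admissible* if it returns a feasible point $\theta$ of $CR(S)$ with $J(\theta)\le J(\theta^\dagger)$. Exact removal is admissible.

Our verifier stores one point $y\in\mathcal X$, the *anchor*. Let $\delta=1/(8n)$, $\rho_i=\min(y_i,1-y_i)$ and $I=\{i:\rho_i<\delta\}$. Obtain $\hat y$ from $y$ by rounding the coordinates in $I$ to the nearer of $0$ and $1$. Fix a Hadamard matrix whose order is the power of two $m$ with $n\le m<2n$. The pool $P(y)\subseteq\mathcal X$ consists of at most $5n$ points:

- for each $i\in I$, the point $\hat y$ with $\hat y_i$ replaced by $1-\hat y_i$;
- for each row $a$ of the matrix and each $s\in\{-1,1\}$, the point with coordinates $\hat y_i$ for $i\in I$ and $y_i+s\rho_ia_i$ for $i\notin I$.

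We move the anchor by Bregman projections (Bregman, 1967) for a shifted logarithmic barrier:
$$\Phi(y)=-\sum_i\ln\big((y_i+\delta)(1-y_i+\delta)\big),\qquad D(z,y)=\Phi(z)-\Phi(y)-\nabla\Phi(y)\cdot(z-y).$$

**Algorithm 3 (Anchored Verifier).** Initially, $y=(\frac12,\dots,\frac12)$. Let $\eta=2^{-14}n^{-3}$. Given a $\theta$ that has a counterexample:

1. While $P(y)$ contains no counterexample, let $y'$ minimise $D(\cdot,y)$ on $\{x\in\mathcal X:h_\theta(x)\ge0\}$, and replace $y$ by a point of $\mathcal X\cap\eta\mathbb{Z}^n$ within $L_\infty$ distance $\eta$ of $y'$.
2. Return a counterexample from $P(y)$.

**Theorem 4.4 (Linear Models).** *Consider a convex repair problem on $[0,1]^n$ in which $h_\theta$ is affine in $x$ and some $\bar\theta$ satisfies $h_{\bar\theta}<0$ on $\mathcal X$. With any admissible removal procedure and the anchored verifier, Algorithm 1 terminates at $\theta^\dagger$ after $O(n^2\log n)$ counterexamples. The verifier keeps $O(n\log n)$ bits between calls and runs in polynomial time when $h_\theta$ has rational coefficients.*

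*Proof Idea.* One unknown input $z$ is a counterexample for every infeasible iterate. If the pool contains no counterexample, projecting the anchor reduces $D(z,y)$ by a constant. See Appendix A.4.

**Proposition 4.5 (Lower Bound for Linear Models).** *Consider the property $w\cdot x+b\le0$ on $[0,1]^n$ with $\theta=(w,b)$. For every verifier, there is a strongly convex $J$ for which Algorithm 1 takes more than $n^2/16$ counterexamples with probability at least $1/3$.*

The proof is in Appendix A.5.

### 4.4 Verifiers with Little Memory

Both verifiers above carry information from one call to the next. Most-violating counterexamples use no such information, and they can be exponentially worse.

**Proposition 4.6 (Most-Violating Counterexamples).** *Let $n=2d+1$ with $d\ge1$. There are $t>0$ and $2n$ rational training points for which the following holds. When repairing $w\cdot x+b\le t$ on $[-1,1]^n$ under the mean squared error, Algorithm 1 takes at least $2^d$ most-violating counterexamples. In each of these steps, both the minimiser and the most-violating counterexample are unique.*

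*Proof Idea.* The signs of the weights implement a $d$-bit counter. See Appendix A.6.

The proof also works without the bias. Algorithm 1 is then the original lasso algorithm of Tibshirani (1996, Section 6), which is therefore exponential in the worst case.

Once removal is inexact, every verifier with little memory has the same weakness.

**Theorem 4.7 (Memory Is Necessary).** *Consider the property $w\cdot x+b\le0$ on $[-1,1]^n$ and let $0<\varepsilon<1$. Suppose that a verifier keeps at most $n/8$ bits between calls, not counting the step number and read-only random bits. Then there are a ridge regression loss and an admissible removal procedure, always within $\varepsilon$ of the optimal value of $CR(S)$, for which repair takes at least $e^{n/100}$ counterexamples with probability $1-o(1)$.*

*Proof Idea.* Each iterate reveals at most a quarter of the coordinates of a hidden vertex. A verifier that cannot combine these views never comes close to the vertex. See Appendix A.7.

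By Theorem 4.4, $O(n\log n)$ bits suffice to repair the same instances with $O(n^2\log n)$ counterexamples.

## 5 Conclusion

The choice of counterexamples decides whether convex repair takes polynomially or exponentially many steps. For the last layer of a ReLU network, the best choice needs $\Theta(p^2k)$ counterexamples. It selects inputs by how often they have been violated and ignores the size of the violation. For linear models, remembering a single input is already nearly optimal.

**Future Work.** We leave open whether a deterministic verifier attains the bound of Theorem 4.1 and whether the logarithm in Theorem 4.4 can be removed. Theorem 4.7 does not cover exact removal. Finally, the losses in our lower bounds are badly conditioned, so these bounds need not describe typical training data.

## A Proofs

### A.1 Theorem 4.1 and Corollary 4.2

We first recall a standard fact (see Calafiore and Campi, 2005). Every $S\subseteq W$ has a *basis*, that is, a subset $B$ with $|B|\le p$ and $\theta(B)=\theta(S)$. Indeed, the convex set $\{\theta:J(\theta)<J(\theta(S))\}$ and the constraint sets of $CR(S)$ have an empty intersection. By Helly's theorem, so does a subfamily of at most $p+1$ sets. This subfamily includes the first set, because $CR(S)$ is feasible, and its other members give $B$.

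Call $x\in S$ a *support point* of $S$ if $\theta(S\setminus\{x\})\ne\theta(S)$. Every support point lies in $B$, so there are at most $p$ of them.

*Proof of Theorem 4.1.* Starting from $c_0=0$, define for all $t\ge0$
$$P_t=\{x\in W:U_x\le2^{c_t(x)}\},\qquad\theta_t=\theta(P_t),\qquad c_{t+1}(x)=c_t(x)+\mathbf 1[h_{\theta_t}(x)>0].\tag{1}$$
The pool only grows, so $S\subseteq P$ throughout the run. When the verifier increments counters, $\theta(S)$ satisfies all constraints in $P$ and thus equals $\theta(P)$. Hence, the verifier's counters follow (1). No point is returned twice, so the number of counterexamples is at most $|P_\infty|$, where $P_\infty=\bigcup_tP_t$.

*Few points become support points.* Let $\ell=\lceil\log_2V\rceil$ and let $B$ be a basis of $W$, so that $\theta(B)=\theta^\dagger$. Since $J(\theta_t)\le J(\theta^\dagger)$, either $\theta_t=\theta^\dagger$ or $\theta_t$ has a counterexample in $B$. A point whose counter reaches $\ell$ lies in the pool and is never incremented again. Therefore, (1) is constant from $t=p\ell$ on. Call $x$ *essential* if it is a support point of some $P_t$. There are at most $p(p\ell+1)$ essential points.

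*Pool points are often essential.* Fix $x$ and condition on all thresholds except $U_x$. Consider the variant of (1) in which $x$ is never admitted to the pool, and denote its iterates by $\tilde\theta_t$. These do not depend on $U_x$. Let $m\in\{0,1,\dots,\infty\}$ be the number of $t$ with $h_{\tilde\theta_t}(x)>0$.

By induction, the two recursions have the same counters and iterates until the first $t$ with
$$x\in P_t\quad\text{and}\quad h_{\tilde\theta_t}(x)>0.\tag{2}$$
At that time, $\theta(P_t\setminus\{x\})=\tilde\theta_t\ne\theta_t$, so $x$ is essential. This has two consequences.

- If $U_x>2^m$, then $x$ never enters the pool, because its counter never exceeds $m$.
- If $m\ge1$ and $U_x\le2^{m-1}$, then (2) occurs, so $x$ is essential. For finite $m$, it occurs no later than the $m$-th violation, when the counter of $x$ is $m-1$. For $m=\infty$, it occurs no later than the $(\ell+1)$-th violation.

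Thus, $x\in P_\infty$ has conditional probability at most $\min(1,2^m/V)$. For $m=0$, this is $1/V$. For $m\ge1$, it is at most twice the conditional probability that $x$ is essential. Averaging and summing over $x$ gives
$$\mathbb E|P_\infty|\le1+2p(p\ell+1).\qquad\square$$

*Proof of Corollary 4.2.* Assign to each ReLU the requirement that its pre-activation be nonnegative or that it be nonpositive. The inputs in $\mathcal X$ that meet these requirements form a rational polytope on which the network is affine. There, $h_\theta$ is convex in $x$ and attains its maximum at a vertex. The vertices of all these polytopes therefore form a test set.

Label each vertex by the signs in $\{-,0,+\}$ of all pre-activations, and by whether each input coordinate is at its lower bound, its upper bound, or neither. A point with the same label as a vertex lies in the same polytope and makes the same inequalities tight, so it equals that vertex. There are at most $3^k$ labels. $\square$

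### A.2 Lexicographic Losses

Our lower bounds for arbitrary verifiers use a version of exact regularisation (Mangasarian and Meyer, 1979).

**Lemma A.1.** *Let each of $f_1,\dots,f_r$ be a maximum of finitely many affine functions. Let $\theta^\circ$ be the unique lexicographic minimiser of $(f_1,\dots,f_r)$ on a polyhedron. For all sufficiently small $\varepsilon>0$, it also minimises the strongly convex function $J_\varepsilon=\sum_i\varepsilon^if_i+\varepsilon^{r+1}\|\theta\|^2$ on this polyhedron.*

*Proof.* The cone of feasible directions at $\theta^\circ$ is a finite union of polyhedral cones on which all directional derivatives $f_i'(\theta^\circ;\cdot)$ are linear. Choose finitely many nonzero generators for each cone. By uniqueness, $(f_i'(\theta^\circ;g))_i$ is lexicographically positive for every generator $g$. Hence, $J_\varepsilon'(\theta^\circ;g)>0$ for small $\varepsilon$. By linearity on each cone, no feasible direction is a descent direction, and convexity gives the claim. $\square$

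**Remark A.2 (From Ideal Runs to Algorithm 1).** Fix a verifier. We will draw hidden data from a finite set and define an *ideal run*, whose iterates are prescribed functions of $S$ and the hidden data. Suppose that the ideal run produces more than $T$ counterexamples with probability at least $1/2$.

Counterexamples are rational, so the hidden data and the first $T+1$ counterexamples have countably many outcomes. Finitely many of these outcomes already carry probability at least $1/3$. Suppose that their iterates are unique lexicographic minimisers under the constraints of $CR(S)$, with one list of functions for each value of the hidden data. Then a single $\varepsilon$ in Lemma A.1 serves all of them, and Algorithm 1 with $J_\varepsilon$ reproduces each outcome with the same probability. By averaging, some fixed loss yields more than $T$ counterexamples with probability at least $1/3$.

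### A.3 Theorem 4.3

*Proof.* Let $q$ be the largest multiple of $32$ with $q\le p/14$, and let $L=\lfloor k/8\rfloor\ge q$. Set
$$r=q/2,\qquad m=qL/32,\qquad T=q^2L/128.$$
Since $T=\Omega(p^2k)$, it suffices to force more than $T$ counterexamples.

*The network.* Let $\mathcal X=[0,2q-1]$ and call $[2j-2,2j-1]$ *block* $j$, for $j=1,\dots,q$. Let $t(x)$ be the distance from $x$ to the nearest even integer, and let $\gamma(x)$ be its distance to the nearest block. Let $\mathrm{sq}$ be the piecewise linear interpolant of $t^2$ at the multiples of $2^{-L}$ in $[0,1]$. It is convex and has $2^L-1$ interior kinks. Define
$$\mathrm{net}_\theta(x)=\lambda(x)-c\,Q(x),\qquad Q(x)=\mathrm{sq}(t(x))+\gamma(x),$$
where $\lambda$ is any continuous piecewise linear function with integer breakpoints. The parameters are the $2q$ coefficients of $\lambda$, the number $c$, and the output weights $y_1,\dots,y_r$ of $r$ neurons that are identically zero. Their number is at most $3q\le p$.

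To realise this network, use the ReLUs $[x-i/2]^+$, $0\le i\le4q-3$, as the first hidden layer. Their linear combinations include $x$, $g_0=t(x)$ and $a_0=t(x)+\gamma(x)$. The recursion of Yarotsky (2017),
$$g_i=2g_{i-1}-4[g_{i-1}-\tfrac12]^+,\qquad a_i=a_{i-1}-4^{-i}g_i,$$
gives $a_L=Q(x)$. It takes $L$ layers, each holding the four nonnegative values $x$, $a_{i-1}$, $g_{i-1}$ and $[g_{i-1}-\frac12]^+$. The last hidden layer holds $Q(x)$, the ReLUs $[x-i]^+$ for $0\le i\le2q-2$, and the zero neurons. In total, there are at most $4L+7q\le k$ neurons.

Write $\lambda_j(t)=\lambda(2j-2+t)$ for $t\in[0,1]$. These $q$ lines can be chosen independently, and they determine $\lambda$. All ideal iterates will satisfy
$$c=1,\qquad-2\le\lambda_j(t)\le\mathrm{sq}(t)\quad\text{for all } j \text{ and } t\in\{0,1\}.\tag{3}$$
Between blocks, (3) implies $\lambda\le t\le t^2+\min(t,1-t)\le Q$. Hence, every counterexample lies in a block. Let $S_j\subset[0,1]$ consist of $0$, $1$ and the positions of the counterexamples in block $j$.

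*The ideal run.* Draw a uniformly random sequence of distinct blocks $j_1,\dots,j_r$. Independently, draw a uniformly random interior kink $\tau_{s,j}$ for each $s\le r$ and $j\le q$. Put
$$e_s(\theta)=\lambda_{j_s}(\tau_{s,j_s})-\mathrm{sq}(\tau_{s,j_s}).$$
The current *stage* is the least $s$ with $\tau_{s,j_s}\notin S_{j_s}$. The ideal run ends when there is no such $s$.

In stage $s$, the ideal iterate has $c=1$, $y_s=1$ and all other $y_i=0$. In block $j$, consider the lines that satisfy (3), lie on or below $\mathrm{sq}$ on $S_j$, and satisfy $e_i\ge0$ if $j=j_i$ for some $i<s$. This set is compact, and it contains a supporting line of $\mathrm{sq}$. Choose the line that maximises $\lambda_j(\tau_{s,j})$ and, subject to this, minimises $\lambda_j(0)$. It is unique. This rule does not use $j_s$ or the hidden data of later stages.

Call a block $j\notin\{j_1,\dots,j_{s-1}\}$ *fresh*. If $j$ is fresh and $\tau_{s,j}\notin S_j$, the chosen line is the chord of $\mathrm{sq}$ over the gap of $S_j$ that contains $\tau_{s,j}$. It depends on $\tau_{s,j}$ only through this gap, and it lies strictly above the kink. In particular, $e_s>0$, so the iterate has a counterexample.

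*The loss.* For $\kappa>0$, let $f_1$ be the sum of the violations of the linear constraints (3) and
$$y\ge0,\qquad\sum_iy_i\le1,\qquad e_i\ge\kappa y_i-3\sum_{l<i}y_l\quad(i=1,\dots,r).\tag{4}$$
Consider the list
$$f_1,\quad-y_1,\dots,-y_r,\quad\sum_{i,j}\big[4y_i-2-\lambda_j(\tau_{i,j})\big]^+,\quad\lambda_1(0),\dots,\lambda_q(0).$$
Let $S$ be in stage $s$, and let $\kappa$ be at most the value of $e_s$ at the ideal iterate. We claim that this iterate is the unique lexicographic minimiser under the constraints of $CR(S)$.

By (3), $-2\le\lambda_j\le1$ and $e_i\ge-3$, so the ideal iterate has $f_1=0$. Every feasible point with $f_1=0$ has $e_i\le0$ for $i<s$. By induction, (4) then forces $y_i=0$ and $e_i=0$ for $i<s$. Maximising $y_s$ forces $y_s=1$ and all other $y_i=0$. The double sum now equals $\sum_j(2-\lambda_j(\tau_{s,j}))$, so the remaining minimisation separates over the blocks. It is the ideal rule with the additional constraint $e_s\ge\kappa$, which the ideal iterate satisfies. This proves the claim. One $\kappa$ serves any finite collection of ideal iterates, so Remark A.2 applies.

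*The length of a stage.* Fix the verifier's random bits and the hidden data of stages $1,\dots,s-1$. Suppose that these stages are completed with $|S|\le T$. Continue with the rule of stage $s$ for $m$ further counterexamples, or until none exists, ignoring whether the stage has ended. This continuation does not depend on $j_s$. Call a fresh block $j$ *solved* if $\tau_{s,j}\in S_j$ at its end. Stage $s$ is *short*, meaning that it takes at most $m$ counterexamples, exactly if $j_s$ is solved.

Let $u=\lfloor L/2\rfloor$. Fix a fresh block $j$ and all $\tau_{s,j'}$ with $j'\ne j$. Initially, $S_j$ has at most $T$ interior points and $T+1$ gaps. Until $\tau_{s,j}$ is hit, the verifier learns only its gap, and each counterexample in block $j$ splits that gap in two. Therefore, at most
$$T+(T+1)(2^u-1)<(T+1)2^u$$
values of $\tau_{s,j}$ are hit using at most $u$ new counterexamples in block $j$. Since $L\ge q\ge32$, this is at most one eighth of all $2^L-1$ values.

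Moreover, at most $m/(u+1)\le q/16$ blocks receive more than $u$ new counterexamples. The block $j_s$ is uniform among at least $q/2$ fresh blocks. Hence, stage $s$ is short with conditional probability at most $\frac18+\frac18=\frac14$.

The expected number of short stages that begin with $|S|\le T$ is thus at most $q/8$. If all $q/2$ stages end within $T=(q/4)m$ counterexamples, there are at least $q/4$ such stages. By Markov's inequality, this has probability at most $1/2$. Remark A.2 completes the proof. $\square$

### A.4 Theorem 4.4

**Lemma A.3 (Persistent Counterexample).** *Under the assumptions of Theorem 4.4, there is a $z\in\mathcal X$ with $h_\theta(z)>0$ for all $\theta\ne\theta^\dagger$ that satisfy $J(\theta)\le J(\theta^\dagger)$.*

*Proof.* The set $C=\{\theta:J(\theta)\le J(\theta^\dagger)\}$ is compact and convex. We may assume $C\ne\{\theta^\dagger\}$. Every other point of $C$ has a counterexample, and $\theta^\dagger$ is a limit of such points. Hence, $\min_{\theta\in C}\max_{x\in\mathcal X}h_\theta(x)\ge0$. The minimax theorem gives a $z\in\mathcal X$ with $h_\theta(z)\ge0$ for all $\theta\in C$.

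Suppose that $h_\theta(z)\le0$ for some $\theta\in C\setminus\{\theta^\dagger\}$. The midpoint of $\theta$ and $\theta^\dagger$ has nonpositive violation at $z$ and loss strictly below $J(\theta^\dagger)$. Moving it slightly towards $\bar\theta$ yields a point of $C$ with negative violation at $z$, a contradiction. $\square$

**Lemma A.4 (The Pool Encloses a Ball).** *If $y,z\in\mathcal X$ and $D(z,y)\le1/64$, then $z\in\operatorname{conv}P(y)$.*

*Proof.* Let $u_i=|z_i-y_i|/(\rho_i+\delta)$. The barrier term for the bound nearest to $y_i$ contributes $\omega(u_i)$ or $\omega(-u_i)$ to $D(z,y)$, where
$$\omega(u)=u-\ln(1+u)\ge\tfrac14\min(u^2,|u|).$$
All other contributions are nonnegative. Hence, $\sum_iu_i^2\le1/16$, which gives
$$\sum_{i\in I}|z_i-\hat y_i|\le\tfrac32n\delta\le\tfrac12,\qquad\sum_{i\notin I}\frac{(z_i-y_i)^2}{\rho_i^2}\le\tfrac14.\tag{5}$$
Let $z^1$ equal $2z-\hat y$ on $I$ and $\hat y$ elsewhere. Let $z^2$ equal $\hat y$ on $I$ and $2z-\hat y$ elsewhere. Then $z=(z^1+z^2)/2$.

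Every $v\in\mathbb{R}^m$ with $\|v\|_2\le1$ is a convex combination of the signed Hadamard rows, because $v=\sum_a(v\cdot a)a/m$ and $\sum_a|v\cdot a|/m\le\|v\|_2$. By the second inequality in (5), both $\hat y$ and $z^2$ therefore lie in $\operatorname{conv}P(y)$. By the first inequality, $z^1$ is a convex combination of $\hat y$ and the pool points obtained by flipping a coordinate in $I$. $\square$

*Proof of Theorem 4.4.* Consider a move of the anchor, and let $z$ be any counterexample for the current $\theta$. Since $h_\theta\le0$ on $P(y)$, Lemma A.4 shows that $D(x,y)>1/64$ for every counterexample $x$. The point $y'$ is a limit of counterexamples along the segment from $z$, so $D(y',y)\ge1/64$. The optimality of $y'$ gives
$$D(z,y)-D(z,y')-D(y',y)=(\nabla\Phi(y')-\nabla\Phi(y))\cdot(z-y')\ge0.$$
On $\mathcal X$, we have $|\partial D(z,y)/\partial y_i|\le2/\delta^2=128n^2$. Rounding $y'$ thus changes $D(z,\cdot)$ by at most $128n^3\eta=1/128$. Altogether, the move reduces $D(z,\cdot)$ by at least $1/128$.

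By admissibility, the point $z$ from Lemma A.3 is a counterexample in every step before termination. Its divergence from the initial anchor is at most $n\ln(8n)$. Hence, there are at most $128n\ln(8n)$ moves in the entire run. No point is returned twice, so the number of counterexamples is at most
$$5n\,(128n\ln(8n)+1).$$
The final iterate is feasible and has loss at most $J(\theta^\dagger)$, so it is $\theta^\dagger$.

The state is one grid point, which takes $O(n\log n)$ bits. It remains to approximate $y'$. For a multiplier $\nu\ge0$, let $x(\nu)$ minimise $D(x,y)-\nu h_\theta(x)$ on $\mathcal X$. This problem separates into $n$ one-dimensional problems. Each summand of $h_\theta(x(\nu))$ is nondecreasing in $\nu$, and $y'=x(\nu)$ when $h_\theta(x(\nu))=0$. The relevant range of $\nu$ and the Lipschitz constant of $x(\cdot)$ are at most exponential in the input length. Bisection therefore finds $y'$ to accuracy $\eta/2$ in polynomial time. $\square$

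### A.5 Proposition 4.5

*Proof.* Let $m=\lfloor n/2\rfloor$ and split $x=(x',x'')\in\mathbb{R}^{n-m}\times\mathbb{R}^m$. Fix a point $a\in(0,1)^{n-m}$ that lies on no rational affine hyperplane. Draw $\sigma\in\{0,1\}^m$ uniformly and reparametrise the model as
$$h(x)=\beta+u\cdot(x'-a)+v\cdot(x''-\sigma).$$
The ideal iterate is the lexicographic minimiser of
$$|\beta-1|,\ |v_m|,\dots,|v_1|,\ |u_1|,\dots,|u_{n-m}|$$
under the constraints of $CR(S)$. It is unique, because each minimisation fixes one coordinate.

For $j=0,\dots,m$, let $S^j$ consist of the $x\in S$ with $x''_i=\sigma_i$ for all $i\le j$. Call phase $j$ *complete* if $a\in\operatorname{conv}\{x':x\in S^j\}$. Since counterexamples are rational, this requires $|S^j|\ge n-m+1$.

Suppose that $j$ is the first incomplete phase. Since $\sigma$ is a vertex, the point $(a,\sigma_1,\dots,\sigma_j)$ lies outside the convex hull of the corresponding projection of $S$. Separation gives a feasible $h$ with $\beta=1$ and $v_{j+1}=\dots=v_m=0$. The ideal iterate therefore has this form. It has the counterexample $(a,\sigma)$, and its parameters $(w,b)$ are determined by $S$ and $\sigma_1,\dots,\sigma_j$. Consequently, the run up to the completion of phase $j$ is independent of $\sigma_{j+1}$.

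Fix $N$. Let $\pi_j$ be the probability that phase $j$ is completed and that the $N$-th counterexample belongs to $S^j$ at that moment. Let $\alpha_j$ be the probability that this counterexample is returned during phase $j$. An earlier counterexample matches $\sigma_j$ with probability at most $1/2$, so $\pi_j\le\pi_{j-1}/2+\alpha_j$, where $\pi_{-1}=0$. Since $\sum_j\alpha_j\le1$, we obtain $\sum_j\pi_j\le2$.

Completing all phases requires at least $(m+1)(n-m+1)\ge n^2/4$ such memberships in total. By Markov's inequality, the first $T=\lfloor n^2/16\rfloor$ counterexamples provide them with probability at most $1/2$. Remark A.2 completes the proof. $\square$

### A.6 Proposition 4.6

**Lemma A.5.** *On a nonempty polyhedron, the minimiser $\xi^\varepsilon$ of $\sum_i\varepsilon^{2i}\xi_i^2$ converges, as $\varepsilon\to0$, to the lexicographic minimiser $\xi^\circ$ of $(|\xi_1|,|\xi_2|,\dots)$.*

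*Proof.* Assume that the first $i-1$ coordinates converge. Consider the slices of the polyhedron obtained by fixing these coordinates. By the error bound of Hoffman (1952), nonempty slices depend Lipschitz continuously on the fixed values in the Hausdorff distance. The slice through $\xi^\varepsilon$ therefore contains a point tending to $\xi^\circ$. Comparing objective values gives $\limsup|\xi_i^\varepsilon|\le|\xi_i^\circ|$.

Also, the distance from $\xi^\varepsilon$ to the slice through $\xi^\circ$ tends to zero. On that slice, $\xi_i$ ranges over an interval whose point nearest to zero is $\xi_i^\circ$. Hence, $\xi_i^\varepsilon\to\xi_i^\circ$. $\square$

*Proof of Proposition 4.6.* Let $M=8d^3$ and $t=2Md$. For $\phi\in\mathbb{R}^d$, put $Z_j=\sum_{l>j}(1-\phi_l)$ for $j=0,\dots,d$, and
$$A_j=d-Z_j-M\phi_j,\qquad B_j=Z_j-\tfrac12-M\phi_j\qquad(j=1,\dots,d).$$
Define the injective affine map
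$$w(\phi)=(w_0,A_1,\dots,A_d,B_1,\dots,B_d),\qquad w_0=t+2(M+Z_0)+\sum_j(A_j+B_j).$$

*The constraints.* Order $\{0,1\}^d$ lexicographically. For $v\in\{0,1\}^d$, define a vertex $x(v)\in\{-1,1\}^n$ as follows. Its $w_0$-coordinate is $1$. Its $A_j$-coordinate is $1$ exactly if $v_j=0$. Its $B_j$-coordinate is $1$ exactly if $v_j=0$ and $v$ has a later zero.

Let $K_v(\phi)=\frac12(w(\phi)\cdot x(v)-t)$. If the set $C$ of zero positions of $v$ is nonempty with maximum $i$, then
$$K_v(\phi)=M+\sum_{l\le i}(1-\phi_l)+(d-\tfrac12)|C|+\tfrac12-M\phi_i-2M\sum_{j\in C\setminus\{i\}}\phi_j.\tag{6}$$

*The counter.* Define $\phi^v$ recursively. Set $\phi_i^v=0$ if $v_i=0$. Otherwise, with $z_i$ the number of zeros of $v$ before position $i$, set
$$\phi_i^v=1+\frac{\sum_{l<i}(1-\phi_l^v)+(d-\frac12)(z_i+1)+\frac12}{M+1}.$$
By induction, the numerator lies in $[0,2d^2]$, so $\phi_i^v\in[1,1+\frac1{4d}]$ when $v_i=1$.

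Let $u<v$ first differ from $v$ at position $i$. If $u=(v_1,\dots,v_{i-1},0,1,\dots,1)$, then (6) gives $K_u(\phi^v)=0$. Moreover, once $\phi_l=\phi_l^v$ for all $l<i$, the constraint $K_u\le0$ forces $\phi_i\ge\phi_i^v$. For any other such $u$, position $i$ is not the last zero, and
$$K_u(\phi^v)\le M+d+d^2-2M<0.$$
Hence, $\phi^v$ is the lexicographic minimiser of $(|\phi_1|,\dots,|\phi_d|)$ subject to $K_u\le0$ for all $u<v$.

At $\phi^v$, we have $Z_j\in[n_j-\frac14,n_j]$, where $n_j$ counts the zeros of $v$ after position $j$. If $v_j=1$, then $A_j,B_j<0$. If $v_j=0$, then $A_j\ge1$, and $B_j\ge\frac14$ or $B_j\le-\frac12$ according to whether $n_j\ge1$. Finally,
$$w_0\ge t+2M-\tfrac12-2M(d+\tfrac14)>0.$$
Thus, $w(\phi^v)$ has no zero entry and has sign vector $x(v)$. Its violation at $x(v)$ is $2K_v(\phi^v)\ge2(M+Z_0)>0$.

*The training data.* Choose rational affine coordinates $\xi_i(w)=a_i\cdot w-y_i$, $i=1,\dots,n$, such that the first $d+1$ vanish simultaneously exactly on the image of $w(\cdot)$, and the last $d$ equal $\phi$ there. On the training points $\pm\varepsilon^i(a_i,y_i)$, the mean squared error is proportional to
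$$nb^2+\sum_{i=1}^n\varepsilon^{2i}\xi_i(w)^2.$$
Apply Lemma A.5 in the coordinates $(\sqrt n\,b,\xi_1,\dots,\xi_n)$. For each $v$, the minimiser of $CR(\{x(u):u<v\})$ tends to $(w,b)=(w(\phi^v),0)$. For a sufficiently small rational $\varepsilon$, each of these $2^d$ minimisers therefore has the corresponding $x(v)$ as its unique most-violating counterexample. By induction, Algorithm 1 returns all $x(v)$ in order. $\square$

### A.7 Theorem 4.7

*Proof.* Draw $z\in\{-1,1\}^n$ uniformly and let
$$J(w,b)=(w\cdot z+b-1)^2+\tfrac\varepsilon n\|w\|^2.$$
Then $\theta^\dagger=0$ and $J(\theta^\dagger)=1$. Let $T=\lceil e^{n/100}\rceil$. For each $N\le T$, let $I_N$ be the set of $\lfloor n/4\rfloor$ independent uniform draws from $\{1,\dots,n\}$, and put
$$h_N(x)=1-\sum_{i\in I_N}(1-z_ix_i).$$
This model has loss at most $\varepsilon$, and $z$ is a counterexample for it. In step $N$, the removal procedure returns $h_N$ if it satisfies all current constraints, and the exact minimiser otherwise. The procedure is admissible and within $\varepsilon$ of optimal.

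Feed $h_1,\dots,h_T$ to the verifier and call its answers $x^{(1)},\dots,x^{(T)}$. It suffices to show that, with probability $1-o(1)$, we have $h_{N'}(x^{(N)})\le0$ for all $N<N'$.

Call $x$ *close* if $x_iz_i\le0$ for fewer than $n/8$ indices. Fix $N$, the set $I_N$, the verifier's random bits, and one possible value of its state. The answer from this state depends on $z$ only through the coordinates in $I_N$. Given these, each of the at least $3n/4$ other coordinates independently satisfies $x_iz_i\le0$ with probability at least $1/2$. By Hoeffding's inequality, the answer is close with probability at most $e^{-n/8}$. A union bound over the states shows that $x^{(N)}$ is close with probability at most $(2/e)^{n/8}$.

For $N'>N$, the set $I_{N'}$ is independent of $(x^{(N)},z)$. If $x^{(N)}$ is not close, then $I_{N'}$ contains an index with $x_i^{(N)}z_i\le0$, except with probability at most $(7/8)^{\lfloor n/4\rfloor}$. Any such index gives $h_{N'}(x^{(N)})\le0$. The total failure probability is therefore at most
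$$T(2/e)^{n/8}+T^2(7/8)^{\lfloor n/4\rfloor}=o(1).$$
By averaging, we can fix $z$ and the sets $I_N$. $\square$
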